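\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}

\newcommand{\pend}{\hspace*{\fill} $\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newenvironment{pf}{\par\noindent(Proof)\ }{\pend\par\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exponential Lower Bound for Maximizing Ordinally Weak-Concave
Functions on Large Integer Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordinal weak-concavity is an exchange property under which local maximizers
are global. Fujishige, Kojima, and Yokote introduced it for set functions and
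asked whether it permits maximization in polynomial time. We study the
question on the integer box $\{0,\dots,L\}^n$, where ordinally concave
functions are known to be maximizable in time polynomial in $n$ and $\log L$.
We prove that if $\log_2 L\ge 8n\log_2 n+20n$, then every bounded-error
randomized algorithm needs $\Omega\bigl((\frac{\log_2L}{4n})^n\bigr)$
evaluations to maximize an ordinally weak-concave function. Together with
nested bisection, this shows that the number of evaluations required is
$\Theta(\log^nL)$ for every fixed $n$. The number is at least $2^{\Omega(n)}$
when $\log L=\Omega(n\log n)$, while an adaptation of the randomized
algorithms of Kalai and G\"artner uses $2^{o(n)}$ evaluations when
$\log L=o(n)$. The lower bound does not apply to set functions, i.e., to $L=1$.
\end{abstract}

\section{Introduction}\label{sec:1}

S.~Fujishige, F.~Kojima, and K.~Yokote~\cite{FKY} have introduced
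{\it ordinal weak-concavity} of set functions as a relaxation of
{\it ordinal concavity}. They have shown that the relaxation still makes every
local maximizer global, and they have asked whether a maximizer can be found
in polynomial time from function values. Ordinal concavity was originally
defined for functions of integer vectors, both in market design
\cite{HKYY} and, as semi-strict quasi M${}^\natural$-concavity, in discrete
convex analysis \cite{FarooqShioura,MS2024}. In the present paper we treat
the question for integer vectors and answer it by an exponential lower bound.

Let $E=\{1,\dots,n\}$. For $i\in E$ denote by $\chi_i$ the $i$th unit vector,
and put $\chi_\emptyset={\bf 0}$. A {\it box} is a product $D\subset\Z^E$ of
finite nonempty intervals of integers. For $x,y\in\Z^E$ write
$S(x,y)=\{i\in E\mid x_i>y_i\}$. Logarithms are to base $2$.

\begin{definition}[{\bf Ordinal Concavity}]\label{def:1}
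A function $u:D\to\R$ is {\rm ordinally concave} if for all $x,y\in D$ and
all $i\in S(x,y)$, some $j\in S(y,x)\cup\{\emptyset\}$ satisfies one of
\begin{itemize}
\item[{\rm (i)}] $u(x)<u(x-\chi_i+\chi_j)$,
\item[{\rm (ii)}] $u(y)<u(y+\chi_i-\chi_j)$,
\item[{\rm (iii)}] $u(x)=u(x-\chi_i+\chi_j)$ and $u(y)=u(y+\chi_i-\chi_j)$.
\end{itemize}
\end{definition}

\begin{definition}[{\bf Ordinal Weak-Concavity}]\label{def:2}
A function $u:D\to\R$ is {\rm ordinally weak-concave} {\rm (}{\rm ordinally
w-concave)} if for all distinct $x,y\in D$, one of {\rm (i)--(iii)} holds for
some distinct $i\in S(x,y)\cup\{\emptyset\}$ and
$j\in S(y,x)\cup\{\emptyset\}$.
\end{definition}

For $D=\{0,1\}^E$ these are the two definitions of \cite{FKY}. Murota and
Shioura~\cite{MS2024} have shown that an ordinally concave function on
$\{0,\dots,L\}^E$ can be maximized in ${\rm O}(n^4\log^2L)$ time.

For integers $n,L\ge1$ consider randomized algorithms that, given an
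evaluation oracle for any ordinally w-concave function on $\{0,\dots,L\}^E$,
output a maximizer with probability at least $2/3$. Let $T(n,L)$ be the
infimum, over such algorithms, of the worst-case expected number of
evaluations. No other computation is charged. Our results are as follows, the
main one being (a).

\begin{theorem}\label{th:main}
\begin{itemize}
\item[{\rm (a)}] If $\log L\ge 8n\log n+20n$, then
\[
 T(n,L)\ \ge\ \frac23\Bigl(\frac{\log L}{4n}\Bigr)^{n}-1 .
\]
\item[{\rm (b)}] For all $n$ and $L$ we have
$T(n,L)\le(2\lceil\log(L+1)\rceil)^n$, by a deterministic algorithm.
\item[{\rm (c)}] For all $n$ and $L$ we have
$T(n,L)\le 2^{{\rm O}(\Lambda+\sqrt{n\Lambda})}$, where $\Lambda=\log(2nL)$.
\end{itemize}
\end{theorem}

Thus the change of one quantifier from Definition~\ref{def:1} to
Definition~\ref{def:2} turns a polynomial problem into an exponential one,
already when the coordinates have ${\rm O}(n\log n)$ bits. Moreover, in every
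fixed dimension, nesting one bisection per variable is optimal up to a
constant factor. Part (a) needs a large box. It gives no information on set
functions, for which the question was first asked, and by (c) a bound
$2^{\Omega(n)}$ on $T(n,1)$ would be false.

Let us mention the closest earlier work. The completely unimodal functions of
\cite{HSLW}, which have a unique local optimum on each face of $\{0,1\}^E$,
are ordinally w-concave. They induce acyclic unique sink orientations of the
cube. For finding the sink of such an orientation, an almost quadratic
deterministic lower bound is due to Schurr and Szab\'o~\cite{SS} and a
randomized one to Batziou et al.~\cite{BFHS}. Balig\'acs, Disser, and
Mosis~\cite{BDM} have recently proved the randomized lower bound
$n^{\Omega(\log n)}$. In these results a query returns the directions of the
edges at a vertex, rather than a function value. The proofs repeatedly replace
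faces of the cube. We use a different construction, in which a maximizer is
hidden in a chain of $n$ nested random surfaces. The idea of hiding a curve so
that each step of a binary search costs a whole new binary search is due to
Etessami, Papadimitriou, Rubinstein, and Yannakakis~\cite{EPRY}, who obtained
an $\Omega(\log^2L)$ bound for Tarski fixed points in the plane. Our task is
to repeat this in all $n$ dimensions while keeping local maximizers global on
every box.

Section~\ref{sec:2} collects basic facts and proves (b) and (c) by adapting
known methods. In Section~\ref{sec:3} we construct ordinally w-concave
functions from nested surfaces, and in Section~\ref{sec:4} we choose the
surfaces at random and prove (a). Section~\ref{sec:5} discusses consequences,
and Section~\ref{sec:6} lists the problems that remain.

\section{Ordinally Weak-Concave Functions on Boxes}\label{sec:2}

In this section $u$ is an ordinally w-concave function on a box $D$. Its
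restriction to any smaller box is again ordinally w-concave.

\subsection{Fundamental properties}

Call $x-\chi_i+\chi_j$ $(i,j\in E\cup\{\emptyset\},\ i\ne j)$ a
{\it neighbor} of $x$. The first lemma is the lattice form of
\cite[Corollary~2.5]{FKY}. It shows that a point with no better neighbor is a
maximizer.

\begin{lemma}\label{lem:local}
If $x,y\in D$ and $u(x)<u(y)$, then $u(x)<u(x-\chi_i+\chi_j)$ for some
$i\in S(x,y)\cup\{\emptyset\}$ and $j\in S(y,x)\cup\{\emptyset\}$.
\end{lemma}
\begin{pf}
Among the maximizers of $u$ over the smallest box containing $x$ and $y$, let
$z$ be nearest to $x$ in the $\ell_1$-distance. Then $z\neq x$. Apply
Definition~\ref{def:2} to $x$ and $z$. Both (ii) and (iii) contradict the
choice of $z$, so (i) holds. Finally, $S(x,z)\subseteq S(x,y)$ and
$S(z,x)\subseteq S(y,x)$.
\end{pf}

A {\it slice} of $D$ is a nonempty set $\{x\in D\mid x_e=t\}$, where $e$ is a
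coordinate that is not constant on $D$. The number of such coordinates is the
{\it dimension} of $D$.

\begin{lemma}\label{lem:slice}
Let $x'$ and $x''$ maximize $u$ over the slices $x_e=t$ and $x_e=t+1$,
respectively. If $u(x')\ge u(x'')$, then some maximizer of $u$ over $D$
satisfies $x_e\le t$. If $u(x')\le u(x'')$, then some maximizer satisfies
$x_e\ge t+1$.
\end{lemma}
\begin{pf}
Suppose that $y_e>t$ and $u(y)>u(x')$ for some $y\in D$. By
Lemma~\ref{lem:local}, one of the two slices contains a point better than
$x'$. This must be the second slice, so that $u(x'')>u(x')$. This proves the
first assertion, and the second is symmetric.
\end{pf}

\subsection{Nested bisection}

\noindent
{\sf Algorithm 1} (on a box $D$)\smallskip\\
{\bf Step 0}: If $D$ is a single point, evaluate $u$ there and return it.
Otherwise choose a coordinate $e$ whose range in $D$ is $\{a,\dots,b\}$ with
$a<b$;\\
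{\bf Step 1}: While $a<b$, do the following:\\
\hspace*{2em} Put $t\gets\lfloor(a+b)/2\rfloor$;\\
\hspace*{2em} Recursively find maximizers $x'$ and $x''$ over the slices
$x_e=t$ and $x_e=t+1$;\\
\hspace*{2em} If $u(x')\ge u(x'')$, put $(b,x)\gets(t,x')$, and otherwise put
$(a,x)\gets(t+1,x'')$;\\
{\bf Step 2}: Return $x$;\medskip

The algorithm is correct by Lemma~\ref{lem:slice}. Within $\{0,\dots,L\}^E$
each call makes at most $2\lceil\log(L+1)\rceil$ calls on boxes of one less
dimension. This proves Theorem~\ref{th:main}(b).

\subsection{A randomized algorithm for boxes of moderate size}

The next algorithm first collects many slices containing good points and then
optimizes over a random one. This strategy and the form of its analysis are
those of Kalai~\cite{Kalai} and G\"artner~\cite{Gartner} (also see \cite{HZ}).
We only adapt them to slices.

To {\it test} a point of $D$ is to compare it with all its neighbors in $D$.
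A test takes ${\rm O}(n^2)$ evaluations and either finds a better neighbor or
certifies a maximizer. A call ${\sf Search}(D,x,j)$, where $x\in D$ and
$j\ge0$, {\it visits} its starting point $x$, the points specified below, and
all points visited by its recursive calls. Let $d$ be the dimension of $D$, so
that each point lies in $d$ slices. The call is {\it interrupted}, together
with all calls below it, as soon as its visited points meet at least $d+2^j$
slices of $D$.\medskip

\noindent
{\sf Algorithm 2}: ${\sf Search}(D,x,j)$\smallskip\\
{\bf Step 0}: If $j=0$ or $d=0$, test $x$. Return $x$ if it is a maximizer,
and otherwise visit a better neighbor (which interrupts the call);\\
{\bf Step 1}: Call ${\sf Search}(D,x,j-1)$. If it returns a point, return that
point;\\
{\bf Step 2}: Take $2^{j-1}$ of the slices met in Step 1. Choose one of them,
$D'$, uniformly at random, and a point $y\in D'$ visited in Step 1;\\
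{\bf Step 3}: Put $y'\gets{\sf Search}(D',y,j)$;\\
{\bf Step 4}: Test $y'$ in $D$. Return $y'$ if it is a maximizer. Otherwise
visit a better neighbor $x'$, put $x\gets x'$, and go to Step 1;\medskip

If the call in Step 3 is interrupted, then so is the present call, since $D'$
itself is one more slice of $D$. A call visits only points at least as good as
its starting point. Hence $u(x)$ increases in each round and the algorithm is
finite. Any returned point is a maximizer over $D$.

\begin{theorem}\label{th:random}
Let $D=\{0,\dots,L\}^E$, $x\in D$, and $j=\lceil\log(nL+1)\rceil$. Then
${\sf Search}(D,x,j)$ returns a maximizer of $u$ after
$2^{{\rm O}(\Lambda+\sqrt{n\Lambda})}$ evaluations in expectation, where
$\Lambda=\log(2nL)$.
\end{theorem}
\begin{pf}
For $k\ge1$ let $G(d,k)$ be the supremum, over all calls in dimension $d$ with
$2^j\ge k$, of the expected number of tests made until the call returns or its
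visited points meet at least $d+k$ slices. We have $G(0,k)\le1$ and
$G(d,1)\le1$.

Let $d\ge1$ and $k\ge2$, and put $K=2^{j-1}$. If $k\le K$, the counting stops
within the first execution of Step 1. We may therefore assume $K<k\le2K$. The
first executions of Steps 1, 3, and 4 contribute at most $G(d,K)$, $G(d-1,k)$,
and $1$. Arrange the $K$ slices of Step 2 in nondecreasing order of the
maximum of $u$ on them. If $D'$ is the $i$th, then $u(x')$ exceeds all values
on the first $i$ slices. These slices have been met and will not be met again.
The remainder of the call runs like ${\sf Search}(D,x',j)$, and the counting
stops at the latest when this remainder has met $d+k-i$ slices. Hence
\begin{equation}\label{eq:rec}
 G(d,k)\le G(d,K)+G(d-1,k)+1+\frac1K\sum_{i=1}^{K}G(d,k-i).
\end{equation}
For $\alpha\ge8$ put $\theta=(1-4/\alpha)^{-1}\le e^{8/\alpha}$ and
$\bar G(d,k)=\alpha^{\lceil\log k\rceil}k^\alpha\theta^d$. With $\bar G$ in
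place of $G$, the four terms on the right of (\ref{eq:rec}) are at most
$\bar G(d,k)$ times $1/\alpha$, $1/\theta$, $1/\alpha$, and $2/\alpha$,
respectively. These factors sum to $1$, so $G\le\bar G$ by induction.

The box $\{0,\dots,L\}^E$ has only $n+nL$ slices. The call in the statement is
thus never interrupted and makes at most $\bar G(n,nL+1)$ tests in
expectation. Take $\alpha=8+\sqrt{n/\Lambda}$.
\end{pf}

This proves Theorem~\ref{th:main}(c).

\section{Functions Associated with Nested Surfaces}\label{sec:3}

\subsection{Nested surfaces}

For $i,k\in E$ and $p\in\R^E$ define
\begin{equation}\label{eq:ell}
 t_i=\frac{i}{4n^2},\qquad
 \lambda_k(p)=\sum_{i\in E}t_i^{\,k-1}p_i,\qquad
 \|p\|_*=\max_{k\in E}|\lambda_k(p)|.
\end{equation}
Since Vandermonde matrices are nonsingular, $(\lambda_1,\dots,\lambda_k)$ maps
each $k$-dimensional coordinate subspace bijectively onto $\R^k$. In
particular $\|\cdot\|_*$ is a norm. The nodes $t_i$ are taken small for the
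sake of the following fact.

\begin{lemma}\label{lem:moment}
If $d\in\R^E$ has at most $k$ nonzero coordinates, where $1\le k\le n$, then
$\|d\|_*=\max_{j\le k}|\lambda_j(d)|$.
\end{lemma}
\begin{pf}
Take a $k$-element set $J$ containing the support of $d$, and write
$\prod_{i\in J}(t-t_i)=t^k+\sum_{s=1}^ka_st^{k-s}$. As $\sum_it_i\le1/4$, we
have $\sum_s|a_s|=\prod_{i\in J}(1+t_i)-1\le e^{1/4}-1<1$. The polynomial
vanishes at $t_i$ for $i\in J$, so
$\lambda_j(d)=-\sum_{s=1}^ka_s\lambda_{j-s}(d)$ for all $j>k$. The claim
follows by induction on $j$.
\end{pf}

Consider any functions $z_1,\dots,z_n:\R^E\to\R$ satisfying the following
condition.
\begin{itemize}
\item[{\bf (L)}] $|z_k(p)-z_k(q)|\le\frac12\|p-q\|_*$ for all $k\in E$ and
$p,q\in\R^E$.
\end{itemize}
Put $\phi_k=\lambda_k-z_k$ and define
\begin{equation}\label{eq:M}
 M_0=\R^E,\qquad
 M_k=\{p\in\R^E\mid\phi_1(p)=\dots=\phi_k(p)=0\}\quad(k\in E).
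\end{equation}
The next lemma says that, whatever the $z_k$ are, $M_k$ is a graph over any
$n-k$ coordinates, and that $\lambda_{k+1}$ and $\phi_{k+1}$ are monotone on
this graph in a common direction.

\begin{lemma}\label{lem:graph}
Assume {\bf (L)} and let $I\subseteq E$ with $|I|=k$.
\begin{itemize}
\item[{\rm (I)}] For every $y\in\R^{E\setminus I}$ exactly one point
$g_I(y)\in M_k$ agrees with $y$ outside $I$. The map $g_I$ is continuous. In
particular, $M_n$ consists of a single point $p^*$.
\item[{\rm (II)}] For every $i\in E\setminus I$ there is a sign
$\eta(I,i)\in\{-1,1\}$ such that both $\eta(I,i)\lambda_{k+1}(g_I(y))$ and
$\eta(I,i)\phi_{k+1}(g_I(y))$ are strictly increasing in $y_i$, for all values
of the other coordinates of $y$.
\end{itemize}
\end{lemma}
\begin{pf}
(I): The case $k=0$ is trivial. For $k\ge1$ and $v\in\R^k$ let $P(y,v)$ be the
point that agrees with $y$ outside $I$ and has $\lambda_j=v_j$ for $j\le k$.
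The map $P$ is linear, and Lemma~\ref{lem:moment} gives
$\|P(y,v)-P(y,v')\|_*=\|v-v'\|_\infty$. We have $P(y,v)\in M_k$ if and only if
$v$ is a fixed point of
\[
 v\longmapsto\bigl(z_1(P(y,v)),\dots,z_k(P(y,v))\bigr).
\]
By {\bf (L)} this map is a contraction with ratio $1/2$ that depends
continuously on $y$. It therefore has a unique fixed point, which is
continuous in $y$.

(II): For $\tau>0$ put $p=g_I(y)$, $q=g_I(y+\tau\chi_i)$, and $d=q-p$. The
vector $d$ is nonzero and is supported on $I\cup\{i\}$. Since $p,q\in M_k$,
\[
 |\lambda_j(d)|=|z_j(q)-z_j(p)|\le\tfrac12\|d\|_*\qquad(j\le k).
\]
Hence Lemma~\ref{lem:moment}, applied with $k+1$, yields
$|\lambda_{k+1}(d)|=\|d\|_*>0$. By {\bf (L)} the number
$\phi_{k+1}(q)-\phi_{k+1}(p)$ differs from $\lambda_{k+1}(d)$ by at most
$\frac12\|d\|_*$, so the two have the same sign. This sign does not depend on
$(y,\tau)$, because $\lambda_{k+1}(d)$ is a continuous and nowhere zero
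function on the connected set $\R^{E\setminus I}\times(0,\infty)$.
\end{pf}

\subsection{The associated function on the integer lattice}

Call the largest $k$ with $p\in M_k$ the {\it level} of $p$. For a point $p$
of level $k$ define
\begin{equation}\label{eq:F}
 F(p)=\begin{cases}
 k\pi+\arctan\bigl(-\sgn(\phi_{k+1}(p))\,\lambda_{k+1}(p)\bigr)&(k<n),\\
 n\pi&(k=n).\end{cases}
\end{equation}
A higher level always gives a larger value. Within a level, $F$ indicates on
which side the next surface lies, but it does not reveal the distance to that
surface. For $x\in\Z^E$ let $Q_x=x+[0,1]^E$ and define
\begin{equation}\label{eq:u}
 u(x)=\max\{F(p)\mid p\in Q_x\}.
\end{equation}
The maximum exists: if $k$ is the highest level in $Q_x$, then $F$ is
continuous on the compact set $Q_x\cap M_k$. (Passing from a subset of $\R^E$
to the cells that it meets is in the spirit of Lawrence~\cite{Lawrence}.) We
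need the following general-position condition.
\begin{itemize}
\item[{\bf (G)}] For each $k\in E$, every point of $M_k$ has at least $k$
non-integer coordinates.
\end{itemize}

\begin{theorem}\label{th:wconcave}
Under {\bf (L)} and {\bf (G)} the function $u$ of {\rm (\ref{eq:u})} has the
following property.
\begin{itemize}
\item[{\bf (U)}] If $x,y\in\Z^E$ are distinct and $u(x)\le u(y)$, then
$u(x)<u(x+\sgn(y_i-x_i)\chi_i)$ for some $i\in E$ with $x_i\ne y_i$.
\end{itemize}
Hence $u$ is ordinally w-concave on every box. Its unique maximizer over
$\Z^E$ is the point $x^*$ with $p^*\in Q_{x^*}$.
\end{theorem}
\begin{pf}
By {\bf (G)} the point $p^*$ lies in only one cell $Q_{x^*}$, which proves the
last assertion. To prove {\bf (U)}, let $p\in Q_x$ attain $u(x)$. Since
$x\ne x^*$, the level $k$ of $p$ is less than $n$. By {\bf (G)} we can choose
a set $I$ of $k$ coordinates at which $p$ is not an integer. Put
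\[
 \sigma=-\sgn\phi_{k+1}(p),\qquad
 \varepsilon_i=\sigma\,\eta(I,i)\quad(i\in E\setminus I).
\]
By Lemma~\ref{lem:graph}, the coordinates outside $I$ parametrize $M_k$, and
both $\sigma\lambda_{k+1}$ and $\sigma\phi_{k+1}$ increase strictly when the
$i$th parameter moves in the direction $\varepsilon_i$.

Fix $i\in E\setminus I$. Starting from $p$, move the $i$th parameter slightly
in the direction $\varepsilon_i$, and let $p'\in M_k$ be the resulting point.
By continuity, $\phi_{k+1}(p')$ has the same sign as $\phi_{k+1}(p)$, and
$x_j<p'_j<x_j+1$ for $j\in I$. Thus $F(p')>F(p)$, and so $p'\notin Q_x$. Only
the $i$th coordinate can have left its interval. Consequently, for every
$i\in E\setminus I$:
\begin{itemize}
\item[$(*)$] $p_i$ is the endpoint of $[x_i,x_i+1]$ in the direction
$\varepsilon_i$, and $u(x+\varepsilon_i\chi_i)>u(x)$.
\end{itemize}

We are done if $\varepsilon_i(y_i-x_i)>0$ for some $i\in E\setminus I$.
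Suppose to the contrary that $\varepsilon_i(y_i-x_i)\le0$ for all
$i\in E\setminus I$. Then $p\notin Q_y$. Indeed, take $j$ with $x_j\ne y_j$.
If $j\in I$, then $x_j<p_j<x_j+1$. If $j\notin I$, then by $(*)$ the number
$p_j$ is the endpoint of $[x_j,x_j+1]$ farther from $[y_j,y_j+1]$. In both
cases $p_j\notin[y_j,y_j+1]$.

Now let $q\in Q_y\cap M_k$. By $(*)$ we have $\varepsilon_i(q_i-p_i)\le0$ for
all $i\in E\setminus I$. At least one of these inequalities is strict, by
$q\ne p$ and Lemma~\ref{lem:graph}(I). Changing the parameters one at a time,
we get
\[
 \sigma\lambda_{k+1}(q)<\sigma\lambda_{k+1}(p),\qquad
 \sigma\phi_{k+1}(q)<\sigma\phi_{k+1}(p)<0 .
\]
So $q$ has level $k$ and $F(q)<F(p)$. The points of $Q_y\setminus M_k$ have
lower levels. Hence $u(y)<u(x)$, a contradiction. This proves {\bf (U)}.

Finally, for distinct $x$ and $y$, property {\bf (U)} gives (i) of
Definition~\ref{def:2} if $u(x)\le u(y)$ and gives (ii) otherwise, with one of
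the two indices equal to $\emptyset$.
\end{pf}

\section{The Lower Bound}\label{sec:4}

We prove the lower bound for a more generous oracle. Fix an integer $r\ge0$.
An {\it $r$-query} at $x$ returns the values at all points $x'$ of the domain
with $\|x'-x\|_\infty\le r$. A $0$-query is an ordinary evaluation.

\subsection{Random surfaces}

We let $z_k$ be a random function of $\lambda_{k+1},\dots,\lambda_n$, on a
scale that grows with $k$. Fix an integer $m>4n$ and put
\begin{equation}\label{eq:scales}
 w_k=4n(r+1)(20nm)^{k-1},\qquad \gamma_k=5mw_k\qquad(k\in E).
\end{equation}
Note that $n\gamma_k=w_{k+1}/4$ for $k<n$.

A {\it $k$-brick} $B$ is specified by a {\it color} $s\in\{0,\dots,n-1\}$ and
a vector $a\in\Z^{n-k}$. It occupies the cube
\[
 \prod_{i=1}^{n-k}\bigl[(na_i+s)\gamma_k,\ (na_i+s+n-1)\gamma_k\bigr]
 \subseteq\R^{n-k}.
\]
For $k=n$ there is one brick of each color, occupying the one-point space
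$\R^0$. Distances in $\R^{n-k}$ are measured in the maximum norm. Each
$k$-brick has diameter at most $(n-1)\gamma_k$, and distinct $k$-bricks of the
same color are at distance at least $\gamma_k$. Moreover, the $k$-bricks cover
$\R^{n-k}$. For, a real number falls between the intervals of at most one
color, and there are fewer coordinates than colors.

Write $\lambda_{>k}=(\lambda_{k+1},\dots,\lambda_n)$. For a $k$-brick $B$ let
$\delta_B(p)$ be the distance from $\lambda_{>k}(p)$ to $B$. Given
$c\in[0,1]^E$ and a {\it height} $h_B\in\{1,\dots,m\}$ for every brick, define
\begin{equation}\label{eq:z}
 z_k(p)=c_k+\max\bigl\{w_kh_B-\tfrac12\delta_B(p)\ \big|\
 B\text{ is a $k$-brick}\bigr\}.
\end{equation}
Some brick has $\delta_B(p)=0$, so the maximum lies in $[w_k,mw_k]$ and is
attained only by bricks with $\delta_B(p)<2mw_k$. Condition {\bf (L)} holds
since each $\delta_B$ is $1$-Lipschitz for $\|\cdot\|_*$. We have
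\begin{equation}\label{eq:psi}
 \phi_k=\min_B\,(\psi_B-w_kh_B),\qquad\text{where}\quad
 \psi_B=\lambda_k-c_k+\tfrac12\delta_B .
\end{equation}

\begin{lemma}\label{lem:generic}
There exists $c\in[0,1]^E$ such that {\bf (G)} holds for all choices of the
heights.
\end{lemma}
\begin{pf}
Suppose that $p\in M_k$ has fewer than $k$ non-integer coordinates. Then $p$
lies in a $(k-1)$-dimensional flat $A$ obtained by fixing $n-k+1$ coordinates
at integers. Also, for each $j\le k$ there are a $j$-brick $B_j$ and an
integer $h_j$ with $c_j=\lambda_j(p)+\frac12\delta_{B_j}(p)-w_jh_j$. So
$(c_1,\dots,c_k)$ lies in the image of $A$ under a Lipschitz map into $\R^k$,
which has measure zero. There are only countably many choices of $k$, $A$,
$B_j$, and $h_j$. Hence almost every $c$ has the required property.
\end{pf}

We fix such a $c$. The functions $\psi_B$ are then known and do not depend on
the heights.

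\begin{lemma}\label{lem:location}
For all choices of the heights, $\|p^*\|_\infty\le(r+1)(80n^3m)^n/8$.
\end{lemma}
\begin{pf}
Since $\lambda_k(p^*)=z_k(p^*)$ for all $k$, we have
$\|p^*\|_*\le mw_n+1\le(r+1)(20nm)^n/4$. Write the Lagrange polynomial
$\prod_{j\ne i}(t-t_j)/(t_i-t_j)$ as $\sum_kb_{ik}t^{k-1}$. Then
$p^*_i=\sum_kb_{ik}\lambda_k(p^*)$, and
$\sum_k|b_{ik}|\le e^{1/4}(4n^2)^{n-1}\le(4n^2)^n/2$.
\end{pf}

From now on the heights are independent and uniform on $\{1,\dots,m\}$. By
Theorem~\ref{th:wconcave} every outcome gives an ordinally w-concave
function $u$.

\subsection{Answering queries by probes}

We describe how much of the heights is needed to answer a query. A
{\it $k$-probe} at $p\in\R^E$ concerns the $k$-bricks $B$ with
$\delta_B(p)<\gamma_k/2$, which we call its {\it candidates}. There is at most
one candidate of each color. A candidate $B$ is {\it hit} if
\begin{equation}\label{eq:hit}
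 |\psi_B(p)-w_kh_B|<w_k/2 .
\end{equation}
The {\it answer} to the probe consists of the set of hit candidates and one
bit $\beta$, where $\beta=1$ if and only if some candidate has
$\psi_B(p)-w_kh_B\le-w_k/2$. At most one integer $h_B$ satisfies
(\ref{eq:hit}), so the answer determines the height of each hit brick. Define
\[
 R_k(p)=\{q\in\R^E\mid|\lambda_j(q)-\lambda_j(p)|\le w_k/4
 \text{ for all } j\ge k\}.
\]
Also, for each $k$-brick $B$ with $k<n$, fix once and for all a point $p_B$
with $\lambda_{>k}(p_B)\in B$.

\begin{lemma}\label{lem:probe}
The answer to a $k$-probe at $p$ determines the function $\sgn\phi_k$ on
$R_k(p)$. If no brick is hit, then $\phi_k$ has no zero in $R_k(p)$. If a
brick $B$ is hit and $k<n$, then $R_k(p)\subseteq R_{k+1}(p_B)$.
\end{lemma}
\begin{pf}
Let $q\in R_k(p)$. A brick $B$ that is not a candidate has
$\delta_B(q)\ge\gamma_k/2-w_k/4\ge2mw_k$. So the minimum in (\ref{eq:psi}) at
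$q$ may be taken over the candidates. For every $k$-brick we have
$|\psi_B(q)-\psi_B(p)|\le3w_k/8$. Hence, for a candidate that is not hit,
$\psi_B-w_kh_B$ has the same nonzero sign at $q$ as at $p$.

It follows that $\phi_k(q)<0$ if $\beta=1$, and that $\phi_k(q)>0$ if
$\beta=0$ and no brick is hit. In the remaining case $\phi_k(q)$ has the sign
of the minimum of $\psi_B(q)-w_kh_B$ over the hit bricks, whose heights are
known. Finally, if $B$ is hit and $k<n$, then
\[
 \|\lambda_{>k}(q)-\lambda_{>k}(p_B)\|_\infty
 \le w_k/4+\gamma_k/2+(n-1)\gamma_k\le n\gamma_k=w_{k+1}/4 .
\]
This proves the last assertion.
\end{pf}

We answer an $r$-query at $x$ by the following procedure.\medskip

\noindent
{\sf Simulation}\smallskip\\
{\bf Step 0}: Make a $1$-probe at $x$ and put $k\gets1$;\\
{\bf Step 1}: While $k<n$ and the current $k$-probe has a hit, do the
following:\\
\hspace*{2em} Let $B$ be the hit brick of least color;\\
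\hspace*{2em} Make a $(k+1)$-probe at $p_B$, or reuse its answer if it has
been made before;\\
\hspace*{2em} Put $k\gets k+1$;\medskip

Put $\hat Q=x+[-r,r+1]^E$. The requested values of $u$ depend only on the
restriction of $F$ to $\hat Q$. Since $\|q-x\|_*\le n(r+1)=w_1/4$ for
$q\in\hat Q$, we have $\hat Q\subseteq R_1(x)$. By Lemma~\ref{lem:probe} and
induction, when the procedure stops with index $k$, the signs of
$\phi_1,\dots,\phi_k$ on $\hat Q$ are determined, and either $k=n$ or $\phi_k$
has no zero in $\hat Q$. By (\ref{eq:F}) this determines $F$ on $\hat Q$. Thus
the answers to the probes determine the answer to the query. Note also that if
$p^*\in\hat Q$, then each probe in the chain has a hit, so an $n$-brick is hit.

\subsection{Counting the hits}

Consider a deterministic algorithm that makes a bounded number of $r$-queries,
and answer them by {\sf Simulation}. Let $N_0$ be the number of queries, and
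for $k\in E$ let $N_k$ be the number of distinct $k$-bricks hit during the
whole run. Because answers are reused,
\begin{equation}\label{eq:probes}
 \text{at most $N_{k-1}$ $k$-probes are made}\qquad(k\in E).
\end{equation}
So new information on the $k$th surface requires a new hit on the preceding
one. The next lemma shows that a new hit in turn costs about as many probes as
a binary search.

\begin{lemma}\label{lem:entropy}
For each $k\in E$ we have
$\Ex[N_{k-1}]\ge\frac12\log\bigl(\frac{m}{4n}\bigr)\,\Ex[N_k]$.
\end{lemma}
\begin{pf}
Fix the heights of all $j$-bricks with $j\ne k$. It suffices to prove the
inequality under this conditioning. The whole run is now determined by the
answers to the $k$-probes. We record these answers in a binary word $\omega$.
For each $k$-probe made, in order, write
\begin{itemize}
\item for each brick that is hit for the first time, the symbol $1$ followed
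by its color in $\lceil\log n\rceil$ bits (in increasing order of color), and
then
\item the symbol $0$ followed by the bit $\beta$.
\end{itemize}
By (\ref{eq:probes}) the length of $\omega$ satisfies
$|\omega|\le2N_{k-1}+(2+\log n)N_k$.

The run can be replayed by reading $\omega$ from left to right. Indeed, the
past determines whether there is another $k$-probe and, if so, its position.
A color then identifies a candidate. A brick that was hit earlier has a known
height, so we can decide whether it is hit again. Therefore the finitely many
possible words form a prefix-free set. The entropy of such a random word is at
most its expected length (see \cite[Theorem~5.3.1]{CT}), i.e.,
$H(\omega)\le\Ex|\omega|$.

On the other hand, a word $\omega$ determines $N_k$ distinct $k$-bricks
together with their heights. Its probability is thus at most $m^{-N_k}$, which
gives $H(\omega)\ge\Ex[N_k]\log m$. Altogether,
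\[
 \Ex[N_k]\log m\ \le\ 2\,\Ex[N_{k-1}]+(2+\log n)\,\Ex[N_k],
\]
and the lemma follows.
\end{pf}

\begin{theorem}\label{th:lower}
Let $n,L\ge1$ and $r\ge0$ be integers such that
\[
 b=\frac1{2n}\log\frac{L}{r+1}-2\log n-5>0 .
\]
Suppose that, for every function on $\{0,\dots,L\}^E$ with property {\bf (U)},
a randomized algorithm makes at most $T$ $r$-queries in expectation and, with
probability at least $\rho$, outputs a point of the box within
$\ell_\infty$-distance $r$ of the maximizer. Then $T\ge\rho\,b^{\,n}-1$.
\end{theorem}
\begin{pf}
Put $\xi=(L/(r+1))^{1/n}$ and $m=\lfloor\xi/(80n^3)\rfloor$. From $b>0$ we get
$\xi>1024n^4$. Hence $m\ge\xi/(160n^3)>4n$ and
\[
 \tfrac12\log\frac{m}{4n}\ \ge\ \tfrac12\log\frac{\xi}{640n^4}\ \ge\ b .
\]
Translate the box to
$D=\{-\lfloor L/2\rfloor,\dots,\lceil L/2\rceil\}^E$. By
Lemma~\ref{lem:location} we have $\|p^*\|_\infty\le L/8$, so $x^*\in D$. By
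Theorem~\ref{th:wconcave} the restriction of our random function $u$ to $D$
has property {\bf (U)}, and $x^*$ is its unique maximizer.

Run the algorithm on this function. We may assume that it never repeats a
query, so that the number of queries is bounded. Append one more query at its
output. Then $\Ex[N_0]\le T+1$. If the output is within distance $r$ of $x^*$,
then the set $\hat Q$ of the last query contains $p^*$, and so $N_n\ge1$.
Thus $\Ex[N_n]\ge\rho$. Apply Lemma~\ref{lem:entropy} for $k=1,\dots,n$ to
each outcome of the algorithm's random choices, and average. We obtain
$T+1\ge\Ex[N_0]\ge b^{\,n}\,\Ex[N_n]\ge\rho\,b^{\,n}$.
\end{pf}

Functions with property {\bf (U)} are ordinally w-concave. If $r=0$ and
$\log L\ge8n\log n+20n$, then $b\ge(\log L)/(4n)$. Taking $\rho=2/3$ completes
the proof of Theorem~\ref{th:main}(a).

\section{Discussions}\label{sec:5}

\subsection{Dependence on the size of the box}

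Theorem~\ref{th:main} determines the complexity in fixed dimension. It also
locates, up to a factor of $\log n$, the bit length at which the problem
becomes exponential.

\begin{corollary}\label{cor:regimes}
\begin{itemize}
\item[{\rm 1.}] For every fixed $n$ we have $T(n,L)=\Theta(\log^nL)$ as
$L\to\infty$.
\item[{\rm 2.}] If $\log L=o(n)$ as $n\to\infty$, then $T(n,L)\le2^{o(n)}$.
\item[{\rm 3.}] If $\log L=\Omega(n\log n)$ as $n\to\infty$, then
$T(n,L)\ge2^{\Omega(n)}$.
\end{itemize}
\end{corollary}
\begin{pf}
The first two statements are immediate from Theorem~\ref{th:main}. For the
third, note that adding variables on which a function does not depend
preserves ordinal w-concavity: two points that differ only in the new
variables satisfy (iii). Hence $T(n,L)\ge T(n',L)$ for $n'\le n$. If
$\log L\ge\epsilon n\log n$ with $0<\epsilon\le1$ and $n$ is large, then
$n'=\lfloor\epsilon n/28\rfloor$ satisfies $\log L\ge8n'\log n'+20n'$. So
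$T(n,L)\ge\frac23\,5^{n'}-1$.
\end{pf}

\begin{remark}{\rm
Local information does not help. By Theorem~\ref{th:lower}, in fixed dimension
$\Omega(\log^nL)$ queries are needed even if each query reveals the function
on a whole cube of radius $\lfloor\sqrt L\rfloor$ and we only ask for a point
within that distance of the maximizer.
\pend}
\end{remark}

\begin{remark}{\rm
Real values are not essential. For $r=0$ the value $u(x)$ is determined by $x$
and by at most $n$ answers to probes, each of which has at most $2^{n+1}$
possibilities. So all the hard functions on the box together take at most
$(L+1)^n2^{n(n+1)}$ values. Replacing each value by its rank in this common
set gives equally hard functions whose values are integers of
${\rm O}(n\log L+n^2)$ bits.
\pend}
\end{remark}

\subsection{Weak semi-strict quasi M-convexity}

The condition (SSQM${}_{\rm w}$) of Murota and Shioura~\cite{MS2003} on a
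function $f$ is Definition~\ref{def:2} for $-f$ on its effective domain, with
the index $\emptyset$ disallowed. Let $u$ have property {\bf (U)} on a box
$D$. Define $f(x,-x)=-u(x)$ for $x\in D$, and $f=+\infty$ elsewhere on
$\Z^{2n}$. The effective domain of $f$ is an M-convex set. A unit step from
$x$ toward $y$ becomes an exchange between two of the $2n$ coordinates,
directed from $(x,-x)$ toward $(y,-y)$. So $f$ satisfies (SSQM${}_{\rm w}$).
Hence, under the same assumption on $L$, the lower bound of
Theorem~\ref{th:main}(a) holds for minimizing such functions of $2n$ variables
on a known M-convex domain of $\ell_\infty$-diameter $L$.

\section{Concluding Remarks}\label{sec:6}

We have obtained the following facts on ordinally w-concave functions on
$\{0,\dots,L\}^n$.
\begin{enumerate}
\item Any chain of surfaces satisfying {\bf (L)} and {\bf (G)} yields such a
function.
\item Maximization needs exponentially many evaluations in $n$ when
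$\log L=\Omega(n\log n)$, even with randomization, whereas it is polynomial
under ordinal concavity.
\item In every fixed dimension the number of evaluations required is
$\Theta(\log^nL)$.
\item When $\log L=o(n)$, a randomized algorithm needs only $2^{o(n)}$
evaluations.
\end{enumerate}
Three questions are not settled here. The bounds (a) and (b) of
Theorem~\ref{th:main} differ by a factor $({\rm O}(n))^n$.
Corollary~\ref{cor:regimes} leaves out bit lengths between $n$ and $n\log n$.
Finally, our construction uses a new scale for each surface, and so it does
not determine the growth of $T(n,1)$. In particular, we do not know whether
randomized algorithms need $2^{n^{\Omega(1)}}$ evaluations for ordinally
w-concave set functions.

\end{document}
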